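# The Epsilon-Translation Suffices: A Short Proof that Quantifier Elimination via Hilbert's ε is Confluent and Terminating

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantifiers of a first-order formula can be eliminated one at a time by means of Hilbert's ε-operator. Wirth proved that this rewriting is confluent and terminating, whatever the order of the steps. We give a short, self-contained proof of his theorem, including the cases of vacuous quantifiers and of steps below binders. One structural induction shows that no step changes the usual ε-translation of a formula. Confluence follows directly, and termination follows by counting symbols. We need no analysis of local confluence and no theorem on abstract or higher-order rewriting. The same count also bounds the length of every derivation by a doubly exponential function of the size of the input.

## 1 Introduction

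### 1.1 The Source of the Problem

In the proof of the first ε-theorem, [Hilbert & Bernays, 1939, p. 19f.] remove all quantifiers with the help of two explicit definitions:

$$\exists x.\,A \;\Leftrightarrow\; A\{x\mapsto \varepsilon x.\,A\} \tag{$\varepsilon_1$}$$

$$\forall x.\,A \;\Leftrightarrow\; A\{x\mapsto \varepsilon x.\,\neg A\} \tag{$\varepsilon_2$}$$

As [Wirth, 2016] points out, they prescribe no order for these replacements. It is not obvious that every order succeeds, because a replacement copies the quantifiers of $A$. For example, eliminating the outer quantifier of $\exists x.\,\exists y.\,P(x,x,y)$ leaves three quantifiers where there were two.

### 1.2 Subject Matter

We reprove the main result of [Wirth, 2016, Theorems 3.7 and 3.8]:

> On first-order formulas with ε-terms, taken up to renaming of bound variables, rewriting with $(\varepsilon_1)$ and $(\varepsilon_2)$ from left to right is confluent, and its reverse is well-founded. In particular, it terminates.

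The idea is to write down the normal form $N(F)$ of a formula $F$ in advance, by recursion on $F$, and to check that no step changes it. Every derivation from $F$ can then be continued to $N(F)$, which gives confluence. It also gives termination. A step either just deletes a vacuous quantifier or increases the number of non-quantifier symbols, and this number can never exceed its value in $N(F)$.

### 1.3 Earlier Proofs and Proof Plans

The closest work is Wirth's own proof. It has four stages:

1. A theorem of [Klop, 1980], which derives termination from weak normalization, is generalized to two interacting relations (his Theorem 2.2).
2. Peaks of nested steps are joined by parallel rewriting, with separate information on vacuous and non-vacuous steps (his Lemma 3.3).
3. Counts of quantifiers and ε-symbols supply the remaining hypotheses of the generalized theorem.
4. Confluence is obtained from Newman's Lemma.

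We keep a version of stage 3. The other three stages are replaced by one equation, Lemma 2.1 below.

[Wirth, 2016, § 1.4] also sketches a route through orthogonal combinatory reduction systems and a route through the simply typed λ-calculus. Each needs an encoding, together with general theorems that carry the difficulty. One could instead adapt a direct proof of the finiteness of developments, such as those of [de Vrijer, 1985] or [van Raamsdonk & Severi, 1995]. That would take an induction on weights or on terminating terms, and confluence would remain to be shown. In our proof, a single syntactic identity serves both purposes.

A referee's report on Wirth's paper, of which we know only the opening summary, describes the result as folklore [Anonymous, 2016].

### 1.4 What is Borrowed?

None of the ingredients is new.

- The map $N$ is the standard ε-translation. It is defined, for instance, in [Moser & Zach, 2006, § 4], where its compatibility with substitution is used in proving the Embedding Lemma.
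- Proving confluence by naming a common reduct in advance is familiar from [Takahashi, 1995] and from the Z-property of Dehornoy and van Oostrom, cf. [van Oostrom, 2021].
- Bounding an increasing measure by its value at the normal form goes back to [Nederpelt, 1973], cf. [Klop, 1980, § I.5].
- The separate counting of vacuous and non-vacuous steps is Wirth's.

Our contribution is to start from the invariance of $N$, which makes the rewriting theory unnecessary, and to add the bounds on long derivations in § 3.4.

## 2 Background and Tools

### 2.1 Basic Notions and Notation

For a binary relation $\to$, we write $\to^*$ for its reflexive transitive closure and $\leftarrow$ for its reverse. A *derivation* is a sequence of consecutive steps. A *normal form* of $a$ is an element $b$ with $a\to^* b$ that admits no step.

The relation $\to$ is *confluent* if, whenever $a\to^* b_1$ and $a\to^* b_2$, there is a $c$ with $b_1\to^* c$ and $b_2\to^* c$. It is *terminating* if it has no infinite derivation. Its reverse is *well-founded* if every non-empty class $B$ has an element from which no step leads into $B$. This implies termination: otherwise the members of an infinite derivation would form a class without such an element.

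### 2.2 Terms, Formulas, Substitutions

An *expression* is a term or a formula. It has one of four forms:

- an individual variable $x$;
- $f(E_1,\dots,E_m)$ with $m\ge 0$, where $f$ is a function symbol, predicate symbol, formula variable, or connective, and the $E_i$ are expressions of the appropriate kinds;
- a term $\varepsilon x.\,A$, where $A$ is a formula;
- a formula $Qx.\,A$, where $Q\in\{\exists,\forall\}$ and $A$ is a formula.

The last two forms bind $x$, which need not occur in $A$. Expressions that differ only in the names of bound variables are identified.

We write $E\{x\mapsto t\}$ for the capture-avoiding substitution of the term $t$ for the free occurrences of $x$ in $E$. If $\sigma=\{y\mapsto t\}$, where $x\neq y$ and $x$ is not free in $t$, then

$$(E\{x\mapsto u\})\sigma=(E\sigma)\{x\mapsto u\sigma\}. \tag{1}$$

Indeed, both sides result from $E$ by simultaneously putting $u\sigma$ for $x$ and $t$ for $y$.

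Following Wirth, let $\neg^{\exists}A$ stand for $A$, and $\neg^{\forall}A$ for $\neg A$. We abbreviate the right-hand sides of $(\varepsilon_1)$ and $(\varepsilon_2)$ by

$$\widehat Qx.\,A \;:=\; A\{x\mapsto\varepsilon x.\,\neg^QA\}.$$

This abbreviation behaves like a binder. It does not depend on the name chosen for $x$, and it has the same free variables as $Qx.\,A$. Moreover, for $\sigma$ as above, equation (1) with $u=\varepsilon x.\,\neg^QA$ reads

$$(\widehat Qx.\,A)\sigma=\widehat Qx.\,(A\sigma). \tag{2}$$

### 2.3 The ε-Translation as the Main Tool

The *ε-translation* $N(E)$ is defined by recursion on the expression $E$:

$$
\begin{aligned}
N(x)&:=x, & N(f(E_1,\dots,E_m))&:=f(N(E_1),\dots,N(E_m)),\\
N(\varepsilon x.\,A)&:=\varepsilon x.\,N(A),\qquad & N(Qx.\,A)&:=\widehat Qx.\,N(A).
\end{aligned}
$$

Each clause preserves the free variables and respects the renaming of bound ones. If $E$ contains no quantifier, the last clause is never used, so $N(E)=E$.

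**Lemma 2.1** *For every expression $E$, individual variable $y$, and term $t$,*
$$N(E\{y\mapsto t\})=N(E)\{y\mapsto N(t)\}.$$

**Proof of Lemma 2.1** Put $\sigma:=\{y\mapsto t\}$ and $\tau:=\{y\mapsto N(t)\}$. We use induction on $E$.

If $E=y$, both sides are $N(t)$. If $E$ is another variable, both sides are $E$. If $E=f(E_1,\dots,E_m)$, we apply the induction hypothesis to each $E_i$.

If $E=Qx.\,A$, we choose $x$ different from $y$ and not free in $t$, hence not free in $N(t)$. The induction hypothesis and (2) give

$$N((Qx.\,A)\sigma)=\widehat Qx.\,N(A\sigma)=\widehat Qx.\,(N(A)\tau)=(\widehat Qx.\,N(A))\tau=N(Qx.\,A)\tau .$$

If $E=\varepsilon x.\,A$, the same calculation applies with $\varepsilon$ in place of both $Q$ and $\widehat Q$. **Q.e.d. (Lemma 2.1)**

## 3 The Rewrite Relation

We write $E\to E'$ if $E'$ results from $E$ by replacing one occurrence of a subformula $Qx.\,A$ with $\widehat Qx.\,A$. The occurrence may lie anywhere, also inside ε-terms and below binders of variables that are free in $A$. The step is *innermost* if $A$ contains no quantifier.

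In the syntax tree of $E$, we count a binder together with its variable as one node. Let $q(E)$ be the number of quantifier nodes, and let $s(E)\ge 1$ be the number of all other nodes.

Consider a step $E\to E'$ at $Qx.\,A$, and let $k$ be the number of free occurrences of $x$ in $A$. The step deletes one quantifier node. It also turns each of $k$ variable nodes into an ε-node with a copy of $\neg^QA$ below it. Hence

$$q(E')=q(E)-1+k\cdot q(A),\qquad\quad s(E')=s(E)+k\cdot s(\neg^QA). \tag{3}$$

### 3.1 Invariance

**Lemma 3.1**

1. *If $E\to E'$, then $N(E)=N(E')$.*
2. *Every expression $E$ rewrites to $N(E)$ in $q(E)$ innermost steps, and $N(E)$ is quantifier-free.*

**Proof of Lemma 3.1** By Lemma 2.1,

$$N(\widehat Qx.\,A)=N(A)\{x\mapsto N(\varepsilon x.\,\neg^QA)\}=N(A)\{x\mapsto \varepsilon x.\,\neg^QN(A)\}=N(Qx.\,A).$$

Each clause defining $N$ uses the immediate subexpressions only through their translations. So this equality passes to every surrounding expression, which proves item 1.

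An expression that contains a quantifier admits an innermost step, and by (3) such a step lowers $q$ by exactly 1. After $q(E)$ such steps we therefore reach a quantifier-free expression $E'$. By item 1, $E'=N(E')=N(E)$. **Q.e.d. (Lemma 3.1)**

### 3.2 Confluence

**Theorem 3.2** *The relation $\to$ is confluent, and $N(E)$ is the unique normal form of $E$.*

**Proof of Theorem 3.2** If $E\to^*E'$, then Lemma 3.1 gives $E'\to^*N(E')=N(E)$. Thus all derivations from $E$ can be joined at $N(E)$, which is quantifier-free and so admits no step. **Q.e.d. (Theorem 3.2)**

### 3.3 Well-Foundedness

**Theorem 3.3** *The relation $\leftarrow$ is well-founded. In particular, $\to$ is terminating.*

**Proof of Theorem 3.3** By (3), no step lowers $s$. Since $E\to^*N(E)$, the difference

$$d(E):=s(N(E))-s(E)$$

is a natural number. Consider a step $E\to E'$, with $k$ as in (3). Because $N(E')=N(E)$, we have:

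- if $k>0$, then $d(E')<d(E)$;
- if $k=0$, then $d(E')=d(E)$ and $q(E')<q(E)$.

So every step lowers the pair $(d,q)\in\mathbb N\times\mathbb N$ lexicographically. In a non-empty class of expressions, an element with the least pair therefore has no step into that class. **Q.e.d. (Theorem 3.3)**

This completes the proof of Wirth's theorem. Like his proof, it uses no form of the Axiom of Choice.

### 3.4 On the Length of Derivations

This subsection is a supplement and is not needed for the results above. In [Wirth, 2016, § 3.4] it is suggested that outermost normalization may take a non-elementary number of steps. The equations (3) show that every strategy is in fact elementary in the size of the input. Item 1 below is Wirth's Theorem 3.9.

**Theorem 3.4**

1. *If a formula $F$ has $n$ quantifiers, a shortest derivation from $F$ to $N(F)$ has $n$ steps, and innermost rewriting attains this length.*
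2. *Every derivation from such an $F$ has at most $n\cdot s(N(F))\le n\cdot(s(F)+1)^{2^n}$ steps.*
3. *For each $n\ge1$, some formula with $n+1$ quantifiers and size $O(n)$ has a derivation of at least $2^{2^{n-1}}$ steps.*

**Proof of Theorem 3.4**

*Item 1.* By (3), a step lowers $q$ by at most 1, and an innermost step lowers it by exactly 1. Now apply Lemma 3.1.

*Item 2.* Call a maximal chain of directly nested quantifiers $Q_1x_1.\cdots Q_jx_j.$ a *block*. The blocks of $F$ have length at most $n$. Every step preserves this property: it shortens one block, and any new blocks are copies of blocks of $A$, placed below ε-nodes.

Each block sits directly above a non-quantifier node of its own. Hence $q(B)\le n\cdot s(B)$ for every subexpression $B$ of an expression derived from $F$. Put $p(E):=n\cdot s(E)-q(E)$. Then $p(F)\ge 0$, and by (3) every step in a derivation from $F$ satisfies

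$$p(E')-p(E)=1+k\cdot\bigl(n\cdot s(\neg^QA)-q(A)\bigr)\ge1 .$$

Any such derivation can be continued to $N(F)$. Its length is therefore at most $p(N(F))=n\cdot s(N(F))$.

Furthermore, in (3) we have $k\le s(E)$ and $s(\neg^QA)\le s(E)+1$, so that $s(E')+1\le(s(E)+1)^2$. As $N(F)$ is reached in $n$ steps, we get $s(N(F))+1\le(s(F)+1)^{2^n}$.

*Item 3.* In the formula

$$\exists x_n.\cdots\exists x_1.\,\bigl(P(x_1)\wedge\dots\wedge P(x_n)\wedge\exists y.\,P(y)\bigr),$$

eliminate $\exists x_1,\dots,\exists x_n$ in this order. Put $m_0:=1$ and $m_{i+1}:=m_i+m_i^2$. By induction on $i$, the result of $i$ steps has the form $\exists x_n.\cdots\exists x_{i+1}.\,B_i$, where $B_i$ has exactly $m_i$ quantifiers and exactly $m_i$ free occurrences of each of $x_{i+1},\dots,x_n$. Indeed, the next step inserts $m_i$ copies of $\varepsilon x_{i+1}.\,B_i$ into $B_i$.

Since $m_1=2$, we have $m_n\ge2^{2^{n-1}}$. By item 1, normalizing $B_n$ takes at least $m_n$ further steps. **Q.e.d. (Theorem 3.4)**

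## 4 Conclusion

Confluence and termination of the elimination of quantifiers via Hilbert's ε rest on two elementary facts: the ε-translation commutes with substitution, and each step changes the numbers of symbols as stated in (3). Every order of elimination ends in the ε-translation, after a number of steps that is at most doubly exponential in the size of the input.

We take no position on whether the silence of [Hilbert & Bernays, 1939] about the order of the steps is a lacuna. If it is one, then induction on formulas and on natural numbers is enough to fill it.
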